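# Enclosing simplices of nearly optimal volume for parametric regression under shape constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplex containing the curve $(f_1,\dots,f_n)$ turns the positivity of $\alpha_0+\sum\alpha_jf_j$ into $n+1$ linear constraints. We measure what is lost by the $n$-th root of the ratio between the volume of the simplex and that of the convex hull of the curve. For general convex bodies, the best possible bound has order $\sqrt n$.

We prove that the loss can be bounded by an absolute constant whenever the derivatives $f_j'$ form a weak Chebyshev system. This covers power laws with arbitrary positive exponents, sums of real exponentials, and splines with arbitrary knots. If only $(1,f_1,\dots,f_n)$ is assumed to be a weak Chebyshev system, the worst case has exact order $n^{1/4}$. For a full tensor product of $v$ systems of the first kind, the loss is at most $C^v$, whatever their dimensions. The general results are existence theorems with large constants. For polynomials we give an explicit simplex whose loss tends to $1.78\ldots$

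**Keywords.** shape constraints, minimum volume simplex, Chebyshev system, moment space, nonnegative basis

# 1 Introduction

Positivity, monotonicity and convexity of a fitted function each amount to infinitely many inequalities on its coefficients. Wahl and Espinasse [16] replace them by finitely many. They enclose the curve of basis functions in a simplex and impose one inequality at each vertex. The fit becomes a quadratic program, and the shape is guaranteed on the whole domain.

With $n+1$ coefficients, no smaller number of homogeneous linear inequalities can ensure positivity, because the cone of nonnegative functions contains no line. The central question is how tight such a minimal system can be.

Theorem 2 of [16] states that one particular simplex lies inside all other enclosing simplices. This cannot hold, since the intersection of all enclosing simplices is the convex hull of the curve. We therefore compare volumes. For polynomials of degree $n$, the simplex of [16] has $2^{(1+o(1))n^2}$ times the volume of the hull. General convex geometry provides the factor $(C\sqrt n)^n$.

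Our main result lowers this factor to $C^n$, with the same $C$ for every system whose derivatives form a weak Chebyshev system. A minimal set of constraints thus costs only a bounded factor per coefficient. The hypothesis on the derivatives matters: for Chebyshev systems in general, the worst factor is $n^{n/4}e^{O(n)}$.

Section 2 reviews earlier work. One variable is treated in section 3, and several variables in section 4. Section 5 interprets the results for regression, and section 6 gives examples for the lower bounds. The remaining proofs are in the appendix.

# 2 Selected bibliography

Gross [10] showed that every planar convex body lies in a triangle of at most twice its area. Galicer, Merzbacher and Pinasco [9] proved that every convex body $K\subset\mathbb R^n$ lies in a simplex $S$ with
$$\operatorname{vol}S\le (C\sqrt n)^n\operatorname{vol}K. \tag{1}$$
The Euclidean ball shows that this order cannot be improved in general.

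The closest work on curves is that of Tordesillas and How [15], who search for the simplex of least volume around a polynomial curve. They construct candidates and certify global optimality numerically for $n\le3$. Bernstein and B-spline bases are optimal in another sense, among totally positive bases [5]. I know of no earlier improvement on the order in (1) that holds uniformly over power laws or Chebyshev systems.

Convex hulls of Chebyshev curves are described by Karlin and Studden [12]; see [1] for recent work on their volume. We use principal representations and the Markov–Stieltjes inequalities from this theory. Three other classical ideas are adapted here: Fejér's nodes for nonnegative Hermite interpolation [8], the equalization of local maxima by moving nodes [4], and a change of density obtained by maximizing a determinant, as in Lewis [13].

Shape constraints can also be imposed with auxiliary variables. Semidefinite formulations are studied in [2] and [6], and linear ones on a grid in [3]. Polyhedral approximation in many variables is considered in [7].

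# 3 Univariate case

Let $1,f_1,\dots,f_n$ be linearly independent continuous functions on $[a,b]$, with $n\ge2$. Write $V$ for their span, $\gamma=(f_1,\dots,f_n)$, and $K=\operatorname{conv}\gamma([a,b])$. Elements of $V$ are identified with affine functions on $\mathbb R^n$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The barycentric coordinates of a simplex $S\supset K$ form a basis $\lambda_0,\dots,\lambda_n$ of $V$ with $\lambda_i\ge0$ and $\sum\lambda_i=1$. Conversely, every such basis defines an enclosing simplex. If $[\lambda_1,\dots,\lambda_n]$ denotes the absolute determinant of the linear parts, then
$$\operatorname{vol}S=\frac1{n!\,[\lambda_1,\dots,\lambda_n]}. \tag{2}$$
The *loss* of $S$ is $(\operatorname{vol}S/\operatorname{vol}K)^{1/n}$. The smallest loss is denoted $s(\gamma)$.

## 3.1 First approach: polynomials

For $f_j=x^j$ on $[0,1]$, the volume of the hull is a product of beta values [12, Ch. IV]:
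$$\operatorname{vol}K=\prod_{k=1}^nB(k,k)=2^{-n^2+O(n\log n)}.$$
The simplex of [16, Theorem 1] has volume $(n!)^{-2}$, so its loss is $2^{(1+o(1))n}$. The Bernstein basis has determinant $\prod_j\binom nj$, so its loss is $(2/\sqrt e)^{(1+o(1))n}$.

The Fejér kernel does much better. Put $N=n+1$, $x=(1+\cos\theta)/2$ and $\theta_j=(j+\frac12)\pi/N$.

**Proposition 1.** *The polynomials*
$$\lambda_j=\frac1N\Big(1+2\sum_{k=1}^n\Big(1-\frac kN\Big)\cos k\theta_j\cos k\theta\Big),\qquad 0\le j\le n,$$
*define an enclosing simplex whose loss tends to $e^{3/2}/\sqrt{2\pi}=1.78\ldots$*

This construction rests on Fourier series, which are unavailable for general exponents or knots.

## 3.2 Main theorem: power laws, exponentials and splines

We call $\gamma$ a *Markov curve* if, possibly after changing the sign of one coordinate,
$$\det\big(\gamma(t_1)-\gamma(s_1),\dots,\gamma(t_n)-\gamma(s_n)\big)\ge0
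\quad\text{for } s_1\le t_1\le s_2\le\dots\le s_n\le t_n .$$
An absolutely continuous curve has this property if $\det(f_i'(t_j))\ge0$ for $t_1<\dots<t_n$, that is, if its derivatives form a weak Chebyshev system. Classical examples are:

- the powers $x^{d_j}$ on $[0,1]$, with $0<d_1<\dots<d_n$;
- the exponentials $e^{k_jx}$, with distinct nonzero real $k_j$;
- continuous splines of any degree and with any knots.

**Theorem 1.** *There is an absolute constant $C$ such that $s(\gamma)\le C$ for every Markov curve in every dimension.*

The proof has three parts. First, the space of derivatives has a basis of large determinant whose absolute values sum to at most a prescribed density. Second, we find a density for which step functions can be bounded above and below in $V$ at bounded total cost. This is the main difficulty, and we resolve it by studying a random point of $K$ and then reweighting the curve. Third, these one-sided bounds convert the signed basis into a nonnegative one.

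The hull can even be replaced by an inscribed simplex.

**Corollary 1.** *For every Markov curve there are nonnegative $\lambda_0,\dots,\lambda_n\in V$ with sum $1$, and points $y_0,\dots,y_n\in[a,b]$, such that*
$$|\det(\lambda_i(y_j))|\ge C^{-n}.$$

## 3.3 Generalization in the univariate case: Chebyshev systems

We call $\gamma$ a *Chebyshev curve* if every element of $V$ has at most $n$ sign changes. Equivalently [11], the determinants of $(1,\gamma(t_0)),\dots,(1,\gamma(t_n))$, for $t_0<\dots<t_n$, are all nonnegative or all nonpositive. Every Markov curve is a Chebyshev curve.

**Theorem 2.** *For every $n\ge2$,*
$$c\,n^{1/4}\le\sup_\gamma s(\gamma)\le C\,n^{1/4},$$
*where the supremum is over all Chebyshev curves in $\mathbb R^n$.*

Half of the dimensions can always be handled at bounded cost, and (1) applies to the other half. Section 6.1 shows that this other half can be as bad as (1) allows. By Lemma 1 of the appendix, the supremum is the same for smooth curves whose determinants never vanish.

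# 4 Multivariate case

Take $v$ Markov curves with spaces $V_1,\dots,V_v$. As in [16], consider the full tensor product $V_1\otimes\dots\otimes V_v$, of dimension $N$. Its nonconstant product basis functions map a box into $\mathbb R^{N-1}$. Let $K$ be the convex hull of the image.

**Theorem 3.** *There is a simplex $S\supset K$, which is a tensor product of univariate simplices, with $\operatorname{vol}S\le C^{vN}\operatorname{vol}K$.*

For a fixed number of variables, tensor products are therefore optimal up to a bounded factor per coefficient. This remains true in comparison with enclosing polytopes that have any number of vertices.

# 5 Practical considerations

Corollary 1 also measures how many admissible functions survive the constraints. Consider the nonnegative $P\in V$ with $\sum_jP(y_j)\le1$. In the coordinates $(P(y_j))_j$, they have volume at most $1/(n+1)!$.

Those accepted by the $n+1$ constraints form the simplex with vertices $0$ and $\lambda_i/m_i$, where $m_i=\sum_j\lambda_i(y_j)$. Since $\sum m_i=n+1$, we have $\prod m_i\le1$. The accepted functions therefore occupy a fraction at least $C^{-n}$ of the volume.

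For monotonicity or convexity, the results are applied to $P'$ or $P''$. The derivatives of a power law model, divided by their lowest power, form another power law model containing the constants. The same holds for exponentials.

# 6 Examples

## 6.1 A Chebyshev curve with loss of order $n^{1/4}$

Let $k=\lfloor n/2\rfloor$. Let $V$ consist of the piecewise linear functions whose successive values at fixed knots are
$$\xi-\beta_1,\ \alpha_1,\ \xi+\beta_1,\ \dots,\ \xi-\beta_k,\ \alpha_k,\ \xi+\beta_k,$$
followed by one more free value $\alpha_{k+1}$ if $n$ is odd. This space has dimension $n+1$ and contains $1$.

To count sign changes, we may assume $\xi\ge0$. The outer entries of a triple cannot both be negative, so each triple contains at most one run of negative entries. There are at most $n$ sign changes, and the curve is Chebyshev.

In the coordinates dual to $(\xi,\beta,\alpha)$, the hull is the join of a $k$-dimensional cross-polytope and a simplex. It splits into $2^k$ simplices whose vertex matrices have determinant $\pm1$.

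Let $L$ be the coefficient matrix of a nonnegative basis with sum $1$. Each row satisfies $\alpha_j\ge0$ and $|\beta_j|\le\xi$. After multiplying the $\beta$ columns by $\sqrt k$, a row has Euclidean norm at most $(k+1)\xi+\sum_j\alpha_j$. These bounds add up to $n+1$. Hadamard's inequality and the arithmetic–geometric mean inequality give $k^{k/2}|\det L|\le1$. Hence
$$\frac{\operatorname{vol}S}{\operatorname{vol}K}=\frac1{2^k|\det L|}\ge\Big(\frac{\sqrt k}2\Big)^k .$$
This proves the lower bound in Theorem 2.

## 6.2 The constant in Theorem 1 is at least 2

Take a polygon whose edge vectors $e_1,\dots,e_{n+1}$ satisfy $\sum(-1)^ie_i=0$ and have all ordered maximal minors equal to $1$. It is a Markov curve. By Carathéodory's theorem, $n!\operatorname{vol}K\le2(n+2)$.

The vertex values of $P\in V$ satisfy $\sum_{i=0}^{n+1}(-1)^ia_iP_i=0$, where $a=(\frac12,1,\dots,1,\frac12)$. A nonnegative $P$ is thus a nonnegative combination of the vectors $\delta_i/a_i+\delta_j/a_j$, with $i$ even and $j$ odd. The coefficients have total $\frac12\sum a_iP_i$. For a basis with sum $1$, these totals add up to $(n+1)/2$.

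Bipartite incidence matrices are totally unimodular, so $n+1$ such vectors have determinant at most $2$ in modulus on the coordinates $0,\dots,n$. By multilinearity, $[\lambda_1,\dots,\lambda_n]\le2\cdot2^{-(n+1)}$. Therefore $s(\gamma)^n\ge2^n/(2n+4)$.

# 7 Perspectives and Conclusions

The worst loss of an optimal enclosing simplex has order $1$ for Markov curves and $n^{1/4}$ for Chebyshev curves, against $n^{1/2}$ for arbitrary convex bodies.

The constant obtained in Theorem 1 is very large, and its optimal value is not determined here. The proof does not provide an efficient algorithm either. Explicit bases like that of Proposition 1 would be useful for general exponents. Finally, Theorem 3 concerns full tensor products, and models with omitted interaction terms remain to be treated.

# Appendix: proofs

### Proposition 1.

*Proof.* Each $\lambda_j$ is a positive multiple of the sum of two translates of the Fejér kernel, so it is nonnegative. Discrete orthogonality of the cosines gives $\sum\lambda_j=1$. It also gives the determinant in the basis $(\cos k\theta)_{k\le n}$:
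$$N^{-N}\,2^n\,\frac{n!}{N^n}\,N^{1/2}(N/2)^{n/2}.$$
Its $n$-th root is asymptotic to $e^{-1}\sqrt{2/n}$.

As a polynomial in $x$, $\cos k\theta$ has leading coefficient $2^{2k-1}$. In these coordinates,
$$\operatorname{vol}K=\prod_{k=1}^n2^{2k-1}B(k,k)=\prod_{k=1}^n\frac{\sqrt\pi\,\Gamma(k)}{\Gamma(k+1/2)}.$$
Thus $(n!\operatorname{vol}K)^{1/n}\sim\sqrt{\pi n/e}$, and (2) gives the result. □

### Two preliminary lemmas.

Call a continuous curve $\theta:[a,b]\to\mathbb R^d$ *positive* if it spans $\mathbb R^d$ and $\det(\theta(t_1),\dots,\theta(t_d))\ge0$ for $t_1<\dots<t_d$. Call it *regular* if $a>0$ and it extends smoothly to $(0,\infty)$ with
$$\det(\theta(t_1),\dots,\theta(t_d))=H(t_1,\dots,t_d)\prod_{i<j}(t_j-t_i),$$
where $H$ is smooth, symmetric and strictly positive.

In the regular case, a nonzero combination of the coordinates has at most $d-1$ zeros in $(0,\infty)$, counted with multiplicity. For any positive $s_1,\dots,s_{d-1}$, distinct or not, one such combination is
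$$t\mapsto H(t,s_1,\dots,s_{d-1})\prod_i(t-s_i). \tag{3}$$

**Lemma 1.** *(a) The convex hull of a positive curve is a limit of convex hulls of regular curves. A coordinate identically equal to $1$ can be preserved.*

*(b) The convex hull of a Markov curve is a limit of convex hulls of $C^1$ curves with $\det(\gamma'(t_1),\dots,\gamma'(t_n))>0$ for all $t_1<\dots<t_n$.*

*Proof.* We use the standard smoothing by totally positive kernels. Take a fine grid $x_0<\dots<x_M$.

For (a), use
$$\theta_\varepsilon(t)=\frac{\sum_i\varepsilon^{i^2}t^i\,\theta(x_i)}{\sum_i\varepsilon^{i^2}t^i},\qquad 1\le t\le\varepsilon^{-2M}.$$
It is regular by the Cauchy–Binet formula and the positivity of Schur polynomials. It lies in the hull of the $\theta(x_i)$, and $\theta_\varepsilon(\varepsilon^{-2i})\to\theta(x_i)$ as $\varepsilon\to0$.

For (b), let $\Phi$ be the normal distribution function and use
$$\gamma_\varepsilon(t)=\gamma(x_0)+\sum_{i\ge1}\big(\gamma(x_i)-\gamma(x_{i-1})\big)\Phi\big((t-i)/\varepsilon\big),\qquad 0\le t\le M+1.$$
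The Gaussian kernel is strictly totally positive, which gives the determinant condition. The curve lies in the hull of the $\gamma(x_i)$, and $\gamma_\varepsilon(i+\frac12)\to\gamma(x_i)$. □

**Lemma 2.** *Let $U$ be the span of the coordinates of a positive curve in $\mathbb R^d$. There are $u_1,\dots,u_d\in U$ and points $y_1,\dots,y_d\in[a,b]$ with*
$$\sum_l|u_l|\le1\ \text{ on }[a,b],\qquad|\det(u_l(y_j))|\ge c_0^d,\qquad c_0=8^{-16}.$$

*Proof.* We use induction on $d$, the case $d=1$ being clear.

The statement passes to limits of convex hulls. Indeed, the linear forms $u_l$ stay bounded, and by multilinearity the points of the limiting hull can be replaced by points of the curve. We may therefore assume that the curve is regular.

*Equalization.* Take nodes $a=\tau_1\le\dots\le\tau_d=b$. Let $A_j$ be the function (3) with zeros $(\tau_i)_{i\ne j}$, normalized by $A_j(b+1)=1$. For $1\le j<d$, put
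$$g_j=A_j-A_{j+1},\qquad M_j=\max_{[\tau_j,\tau_{j+1}]}|g_j|.$$
The number $M_j$ depends continuously on the nodes and vanishes exactly when $\tau_j=\tau_{j+1}$. The map from the normalized gap lengths to $(M_j/\sum_iM_i)_j$ is thus a continuous self-map of a simplex that preserves every face. By Brouwer's theorem it is onto. Choose the nodes so that all $M_j$ equal one number $M>0$. They are then distinct.

Put $g_0=-A_1$, $g_d=A_d$ and $p(t)=\prod_i(t-\tau_i)$. Then $\sum_{j=0}^dg_j=0$, and $A_j/p$ has the sign of $t-\tau_j$. In particular, $g_0/p$ and $g_d/p$ are negative on $(a,b)$.

For $1\le j<d$, the function $g_j$ vanishes at $d-2$ nodes and at $b+1$. These zeros are therefore simple, and there are no others. So $g_j/p$ is positive on $(\tau_j,\tau_{j+1})$ and negative on the other gaps. Consequently
$$\sum_{j\ne i}|g_j|=|g_i|\quad\text{on }[\tau_i,\tau_{i+1}].$$
After division by $M$ we have $\sum_j|g_j|\le2$ on $[a,b]$. For $1\le i<d$ there is a point $y_i$ with $|g_i(y_i)|=1=\sum_{j\ne i}|g_j(y_i)|$.

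*Selection.* Select each index in $\{1,\dots,d-1\}$ independently with probability $1/4$. Retain a selected index $i$ if the sum of $|g_j(y_i)|$ over the other selected indices is at most $1/2$. By Markov's inequality, each index is retained with probability at least $1/8$.

Hence some retained set $J$ has size $s\ge(d-1)/8\ge d/16$. Gershgorin's theorem gives $|\det(g_j(y_i))_{i,j\in J}|\ge2^{-s}$.

*Induction.* The functions of $U$ vanishing at all $y_i$, $i\in J$, form a space of dimension $d-s$. Multiply them by $\operatorname{sign}\prod_{i\in J}(t-y_i)$. They remain continuous, and their ordered determinants have one sign, as one sees by inserting the $y_i$ into the determinant of $U$. The induction hypothesis applies to this space.

Remove the sign factor from the resulting basis, divide it by $2$, and adjoin the $g_j/4$ for $j\in J$. The absolute values sum to at most $1$. The evaluation matrix is block triangular, with determinant at least
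$$8^{-s}(c_0/2)^{d-s}\ge8^{-d}c_0^{d-s}\ge c_0^d$$
in modulus. □

### Theorem 1.

The loss $s(\gamma)$ depends continuously on the convex body $K$. By Lemma 1(b), we may assume that $\gamma$ is $C^1$, that $\gamma(a)=0$, and that
$$\Delta(t):=\det(\gamma'(t_1),\dots,\gamma'(t_n))>0\qquad(t_1<\dots<t_n).$$

**Weights.** For a bounded Borel function $w\ge0$, put
$$Z(w)=\int_{t_1<\dots<t_n}\Delta(t)\prod_jw(t_j)\,dt.$$
This is the volume of the zonoid $\{\int\sigma w\gamma':0\le\sigma\le1\}$. By the Brunn–Minkowski inequality, $Z^{1/n}$ is concave. It is also increasing and homogeneous of degree one.

If $\inf w>0$, consider the random configuration with density $\Delta(t)\prod w(t_j)/Z(w)$. Let $\nu_w(A)$ be its expected number of points in $A$. This measure has mass $n$ and density
$$\nu_w(t)=\frac{w(t)}{Z(w)}\int_{s_1<\dots<s_{n-1}}|\det(\gamma'(t),\gamma'(s_1),\dots,\gamma'(s_{n-1}))|\prod_iw(s_i)\,ds .$$
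Thus $\nu_w/w$ is continuous and positive. The derivative of $\log Z$ at $w$ in the direction $hw$ is $\int h\,d\nu_w$. Concavity therefore gives
$$Z(hw)\le Z(w)\Big(\frac1n\int h\,d\nu_w\Big)^n\qquad(h\ge0). \tag{4}$$

We also have
$$\Delta(t)\prod_jw(t_j)\le Z(w)\prod_j\nu_w(t_j). \tag{5}$$
To see this, change coordinates so that the $w(t_j)\gamma'(t_j)$ are the standard basis. Then $Z(w)\nu_w(t_j)$ is the volume of the $j$-th coordinate projection of the zonoid. The Loomis–Whitney inequality says that the product of these volumes is at least $Z(w)^{n-1}$.

**Representing measures.** For $z\in K$, let $\mathcal M(z)$ be the set of probability measures $\mu$ on $[a,b]$ with $\int\gamma\,d\mu=z$. Write $F_\mu(t)=\mu([a,t])$, so that $z=\gamma(b)-\int F_\mu\gamma'$. Define
$$M_z^+=\sup_{\mu\in\mathcal M(z)}F_\mu,\qquad M_z^-=\inf_{\mu\in\mathcal M(z)}F_\mu,\qquad\omega_z=M_z^+-M_z^- .$$
The functions $M_z^\pm$ are nondecreasing in $t$. The width $\omega_z(t)$ lies in $[0,1]$ and is concave in $z$.

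**Lemma 3.** *Let $t_1<\dots<t_n$ have density $\Delta/Z(1)$. Let $(q_0,\dots,q_n)$ be independent of them and uniform on the standard simplex. Put mass $q_0$ at $a$, mass $q_{2i-1}+q_{2i}$ at each $t_{2i}$, and, if $n$ is odd, mass $q_n$ at $b$. The point $z'$ represented by this measure is uniform in $K$, and almost surely*
$$\omega_{z'}(t_j)\le\sum_{|l-j|\le2}q_l\qquad(1\le j\le n).$$
*Moreover, $Z(1)=n!\operatorname{vol}K$.*

*Proof.* Let $k=\lfloor n/2\rfloor$. By Rolle's theorem, $(1,\gamma)$ is a strict Chebyshev system. We use the theorem on principal representations [12, Ch. II]: each interior point of $K$ has a unique representing measure whose atoms are $x_0=a$, exactly $k$ interior points $x_1<\dots<x_k$, and, when $n$ is odd, $x_{k+1}=b$.

Denote the masses by $p_i$. The Jacobian of this parametrization is
$$p_1\cdots p_k\,\det\big(\gamma(x_1),\gamma'(x_1),\dots,\gamma(x_k),\gamma'(x_k)\big),$$
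with a last column $\gamma(b)$ when $n$ is odd. Replace each $\gamma(x_i)$ by $\int_{x_{i-1}}^{x_i}\gamma'$. The determinant becomes the integral of $\Delta(t)$ over the odd-indexed variables, with $t_{2i}=x_i$. The grouped $q_l$ have density $n!\,p_1\cdots p_k$. This proves both uniformity and the volume formula.

Let $\mu$ be this measure and let $\mu'\ne\mu$ represent the same point. The function $D=F_{\mu'}-F_\mu$ is orthogonal to the strict Chebyshev system $\gamma'$, so it has at least $n$ sign changes.

It is nondecreasing on each of the $k+1$ gaps determined by $x_1,\dots,x_k$. When $n$ is even, it is also nonpositive on the last gap. These facts allow at most $n$ sign changes, and they allow $n$ only if $D(x_i-)>0>D(x_i)$ for all $1\le i\le k$. Hence, on the gap starting at $x_i$,
$$p_0+\dots+p_{i-1}\le F_{\mu'}\le p_0+\dots+p_{i+1},$$
where $p_{k+1}=0$ for even $n$. Thus $\omega_{z'}\le p_i+p_{i+1}$ on that gap, which gives the stated bound. □

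**Lemma 4.** *For all $z\in K$ and $0<r\le1$, we have $\nu_1\{\omega_z\ge r\}\le850/r$.*

*Proof.* Put $A=\{\omega_z\ge r\}$ and $h=\nu_1(A)$. Since $h\le n$, we may assume that $r\ge120/n$ and $h>0$. Let $\varepsilon=60/(nr)\le1/2$, and take $z'$ as in Lemma 3. The event
$$\mathcal E=\{z'\in\varepsilon z+(1-\varepsilon)K\}$$
has probability $(1-\varepsilon)^n\ge e^{-120/r}$. On $\mathcal E$, concavity gives $\omega_{z'}\ge60/n$ throughout $A$.

Let $J=\{j:t_j\in A\}$ and $d=|J|$. Applying (4) with the weight $1-\frac12\mathbf 1_A$ gives $\mathbb E\,2^{-d}\le e^{-h/2}$. Therefore
$$\mathbb P(d<h/2)\le(2/e)^{h/2}.$$

Now condition on a configuration with $d\ge h/2$. Let $Q$ be the sum of the $q_l$ whose index is within distance $2$ of $J$. There are $m\le5d$ such indices, so
$$\mathbb E\,Q^d=\frac{m(m+1)\cdots(m+d-1)}{(n+1)\cdots(n+d)}\le(6d/n)^d .$$
On $\mathcal E$, summing the inequality of Lemma 3 over $J$ gives $5Q\ge60d/n$. By Markov's inequality, this has conditional probability at most $2^{-d}$. Altogether,
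$$e^{-120/r}\le(2/e)^{h/2}+2^{-h/2}\le2e^{-h/7},$$
and the lemma follows. □

Integrating this bound over $r$ would cost a factor $\log n$. We avoid it by applying the bound to a different curve for each $r$.

**Lemma 5.** *For every $z\in K$, we have $Z(1+n\omega_z)\le C^nZ(1)$.*

*Proof.* Drop the subscript $z$. For $1/n\le r\le1$, put
$$w_r=\max(1,\omega/r),\qquad\kappa=1/w_r,\qquad\tilde\gamma(t)=\int_a^tw_r\gamma' .$$
In the parameter $\int_a^tw_r$, the curve $\tilde\gamma$ satisfies our standing assumptions. In the original parameter, its measure $\nu_1$ is $\nu_{w_r}$.

Fix $\mu_0\in\mathcal M(z)$. For $\mu\in\mathcal M(z)$, let $D=F_\mu-F_{\mu_0}$, so that $|D|\le\omega$, and put
$$G_\mu=\tfrac13\big(F_{\mu_0}+M^++M^-+\kappa D\big).$$
We claim that $G_\mu$ is nondecreasing. For $s<t$,
$$\kappa(t)D(t)-\kappa(s)D(s)=\kappa(t)\big(D(t)-D(s)\big)+D(s)\big(\kappa(t)-\kappa(s)\big).$$
The first term is at least $-(F_{\mu_0}(t)-F_{\mu_0}(s))$. Since $\kappa=r/\max(r,\omega)$, the second has modulus at most $|\omega(t)-\omega(s)|$. This is at most the increment of $M^++M^-$, which proves the claim.

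Also $G_\mu\ge0$ and $G_\mu(b)=1$, so the right-continuous version of $G_\mu$ is a distribution function. Because
$$\int\kappa D\,w_r\gamma'=\int D\gamma'=0,$$
all these distributions represent one point $\tilde z$ for the curve $\tilde\gamma$. The width of $\tilde z$ is at least $\kappa\omega/3$ outside the countably many discontinuities of $\kappa$. On $\{\omega>r\}$ we have $\kappa\omega=r$. Lemma 4, applied to $\tilde\gamma$, now gives
$$\nu_{w_r}\{\omega>r\}\le2550/r .$$

The function $r\mapsto\log Z(w_r)$ is Lipschitz on $[1/n,1]$, with right derivative $-\nu_{w_r}\{\omega>r\}/r$. Since $w_1=1$,
$$\log\frac{Z(w_{1/n})}{Z(1)}\le\int_{1/n}^1\frac{2550}{r^2}\,dr\le2550\,n .$$
Finally, $1+n\omega\le2w_{1/n}$. □

**Lemma 6.** *There is a positive continuous function $\eta$ on $[a,b]$ such that*
$$\int\eta\le n,\qquad\int\omega_z\eta\le1\quad(z\in K),\qquad\Delta(t)\le C^nZ(1)\prod_j\eta(t_j).$$

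*Proof.* If $z_i\to z$, weak compactness of probability measures gives $\limsup\omega_{z_i}(t)\le\omega_z(t)$ at every interior continuity point of $M_z^-$. By Fatou's lemma, $z\mapsto Z(1+n\omega_z)$ is upper semicontinuous.

Let $z^*$ maximize it, and put $w=1+n\omega_{z^*}$ and $\eta=\nu_w/w$. For any $z\in K$ and $0\le s\le1$, concavity of the width gives
$$Z\big((1-s)w+s(1+n\omega_z)\big)\le Z(w).$$
Differentiating at $s=0$ yields $\int(1+n\omega_z)\eta\le n$, which proves the first two assertions. The third follows from (5) and Lemma 5. □

*Proof of Theorem 1.* Apply Lemma 2 to the curve $\gamma'/\eta$, and multiply the resulting functions by $\eta$. We obtain $v_1,\dots,v_n\in V$, vanishing at $a$, such that
$$\sum_l|v_l'|\le\eta,\qquad[v_1,\dots,v_n]\ge\frac{c^n}{Z(1)}. \tag{6}$$
The determinant bound uses the last assertion of Lemma 6.

*One-sided bounds for ramps.* Put $L(t)=\int_a^t\eta\le n$ and
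$$\varphi_j=\min\big(1,\max(0,L-j+1)\big),\qquad0\le j\le n+1 .$$
Thus $\varphi_0=1$, $\varphi_{n+1}=0$ and $\sum_j\varphi_j'=\eta$ almost everywhere. We claim that there are $P_j^\pm\in V$ with
$$P_j^-\le\varphi_j\le P_j^+,\qquad\sum_{j=1}^n(P_j^+-P_j^-)\le2 . \tag{7}$$

Separation from the compact convex hull of $(\gamma,\varphi_j)$ gives, for each $z\in K$,
$$\inf\{P(z):P\in V,\ P\ge\varphi_j\}=\max_{\mu\in\mathcal M(z)}\int\varphi_j\,d\mu,$$
and likewise for minorants. By integration by parts, the integrals of $\varphi_j$ against two measures of $\mathcal M(z)$ differ by at most $\int\omega_z\varphi_j'$. At each $z$, the infimum of $\sum_j(P_j^+-P_j^-)(z)$ is therefore at most $\int\omega_z\eta\le1$.

These sums form a convex set of affine functions, and $K$ is compact and convex. The minimax theorem gives (7). We set $P_0^\pm=1$ and $P_{n+1}^\pm=0$.

*Two families of nonnegative functions.* Let $I_j=\{j-1\le L<j\}$ for $1\le j\le n$. For $x\in I_j$,
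$$P_{j+1}^-\le\mathbf 1_{[x,b]}\le P_{j-1}^+ .$$
Let $\alpha_{lj}$ and $\beta_{lj}$ be the integrals over $I_j$ of the positive and negative parts of $v_l'$. Define
$$g_l=\sum_j\big(\alpha_{lj}P_{j-1}^+-\beta_{lj}P_{j+1}^-\big)-v_l\in V. \tag{8}$$
Since $v_l=\int\mathbf 1_{[x,b]}\,v_l'(x)\,dx$, we have
$$0\le g_l\le\sum_j(\alpha_{lj}+\beta_{lj})(P_{j-1}^+-P_{j+1}^-).$$
By (6), $\sum_l(\alpha_{lj}+\beta_{lj})\le1$. Together with (7), this gives
$$\sum_lg_l\le\sum_j(\varphi_{j-1}-\varphi_{j+1})+2\le4 .$$

Next, name the functions $1,P_1^-,P_1^+,\dots,P_n^-,P_n^+$, in this order, $Q_0,\dots,Q_{2n}$. Up to sign, their consecutive differences are the nonnegative functions $P_{j-1}^+-P_j^-$ and $P_j^+-P_j^-$. Call these $e_1,\dots,e_{2n}$. By (7), $\sum_ie_i\le5$.

*Extraction of a basis.* Solve (8) for $v_l$ and expand $[v_1,\dots,v_n]$ multilinearly. The absolute coefficients add up to at most
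$$\prod_l\Big(1+\int|v_l'|\Big)\le2^n,$$
because $\sum_l\int|v_l'|\le n$. Hence some $n$ distinct functions among the $g_l$ and $Q_1,\dots,Q_{2n}$ have determinant at least $2^{-n}[v_1,\dots,v_n]$.

Let the selected $Q$ have indices $i_1<\dots<i_s$, and put $i_0=0$. Replacing each $Q_{i_p}$ by $Q_{i_p}-Q_{i_{p-1}}$ does not change the determinant. These differences are signed sums of disjoint groups of the $e_i$. A second expansion therefore has at most $\prod_p(i_p-i_{p-1})\le4^n$ terms.

We obtain $n$ distinct functions among the $g_l$ and $e_i$ with determinant at least $8^{-n}[v_1,\dots,v_n]$. Divide them by $9$ to get $\lambda_1,\dots,\lambda_n$. They are nonnegative, and so is $\lambda_0=1-\sum_{i\ge1}\lambda_i$. By (2), (6) and Lemma 3,
$$\operatorname{vol}S\le(72/c)^n\,\frac{Z(1)}{n!}=(72/c)^n\operatorname{vol}K .\qquad\square$$

### Corollary 1.

*Proof.* Apply Lemma 2 to $(1,\gamma)$. We obtain linear forms $u_0,\dots,u_n$ on $\mathbb R^{n+1}$ and a simplex $T=\operatorname{conv}\{\gamma(y_j)\}$ with
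$$|\det u|\;n!\operatorname{vol}T\ge c_0^{n+1}.$$
The pyramid with apex $0$ and base $\{1\}\times K$ has volume $\operatorname{vol}K/(n+1)$. It lies in $\{\sum|u_l|\le1\}$, whose volume is $2^{n+1}/((n+1)!\,|\det u|)$. Hence
$$\operatorname{vol}K\le(2/c_0)^{n+1}\operatorname{vol}T.$$
For the simplex $S$ of Theorem 1, we get $|\det(\lambda_i(y_j))|=\operatorname{vol}T/\operatorname{vol}S\ge C^{-n}$. □

### Theorem 2.

Only the upper bound remains. By Lemma 1(a), we may assume that $(1,\gamma)$ is regular. Let $k=\lfloor n/2\rfloor$.

**Lemma 7.** *There are points $x_0<\dots<x_k$ in $[a,b]$ and nonnegative $\ell_0,\dots,\ell_k\in V$ with $\ell_j(x_i)=\delta_{ij}$ and $\sum_j\ell_j\le1$.*

*Proof.* For distinct nodes, let $\ell_j$ be the function (3) with a double zero at each $x_i$, $i\ne j$, and a further zero at $b+1$ if $n$ is odd. Normalize it by $\ell_j(x_j)=1$. It is nonnegative on $[a,b]$, and
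$$F_j(x):=\ell_j'(x_j)=\sum_{i\ne j}\frac2{x_j-x_i}+O(1).$$
Here and below, the error term may depend on the curve but is uniform in the nodes.

Let $\Omega_\delta$ be the compact convex set of ordered node systems in $[a,b]$ with $x_{j+1}-x_j\ge\delta$. By Brouwer's theorem, the map sending $x$ to the nearest point of $\Omega_\delta$ to $x+F(x)$ has a fixed point. At that point,
$$\langle F(x),y-x\rangle\le0\qquad(y\in\Omega_\delta).$$
For equally spaced $y$, the left side equals
$$2\sum_{i<j}\frac{y_j-y_i}{x_j-x_i}+O(1).$$
So the gaps of $x$ are bounded below independently of $\delta$. For small $\delta$, the separation constraints are inactive. Thus $F_j(x)=0$ for all $j$, except that we may have $F_0<0$ with $x_0=a$, or $F_k>0$ with $x_k=b$.

The function $R=1-\sum\ell_j$ therefore has a zero of order at least two at each node. The only exceptions are possible simple zeros at the endpoints, next to which $R$ is positive. If $R\not\equiv0$, it has at most $n\le2k+1$ zeros, so at least one exception occurs.

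With one exception, all zeros are accounted for, and $R\ge0$. With two exceptions, $2k$ zeros are accounted for and $R$ is positive near both ends. A negative value would require two more zeros, so again $R\ge0$. □

*Proof of Theorem 2.* Let $T=\operatorname{conv}\{\gamma(x_j)\}$ and let $E$ be its $k$-dimensional direction space. Let $K'$ be the orthogonal projection of $K$ onto $E^\perp$, and put $m=n-k$. The Rogers–Shephard inequality for a section and the complementary projection [14] gives
$$k!\operatorname{vol}_kT\cdot m!\operatorname{vol}_mK'\le n!\operatorname{vol}K .$$

By (1) and (2), there are affine functions $h_1,\dots,h_m$, nonnegative on $K'$ and with sum at most $1$ there, such that
$$[h_1,\dots,h_m]^{-1}\le(C\sqrt m)^m\,m!\operatorname{vol}_mK' .$$
Compose them with the projection. The $n$ functions $\ell_1/2,\dots,\ell_k/2,h_1/2,\dots,h_m/2$ are nonnegative on $K$ and have sum at most $1$.

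Their linear parts form a block triangular matrix. The restrictions of $\ell_1,\dots,\ell_k$ to $E$ have determinant $1/(k!\operatorname{vol}_kT)$ in modulus. The resulting simplex satisfies
$$\operatorname{vol}S\le2^n(C\sqrt m)^m\operatorname{vol}K .$$
Since $m\le(n+1)/2$, its loss is $O(n^{1/4})$. □

### Theorem 3.

*Proof.* Take the basis and the nodes of Corollary 1 in each $V_i$, and write $\dim V_i=n_i+1$. The products of the basis functions are nonnegative and sum to $1$, so they define a simplex $S\supset K$. The product grid defines a simplex $T\subset K$.

The evaluation matrix is the Kronecker product of the univariate ones. Therefore
$$\frac{\operatorname{vol}K}{\operatorname{vol}S}\ge\frac{\operatorname{vol}T}{\operatorname{vol}S}\ge\prod_{i=1}^v\big(C^{-n_i}\big)^{N/(n_i+1)}\ge C^{-vN}.\qquad\square$$
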